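# Identification Boundaries for Grouped Slopes in Short Panels with Unit-Specific Error Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent slope groups are usually recovered by letting the number of periods $T$ grow. When $T$ is fixed and every unit has its own error distribution, it is unclear how many groups can be told apart. This paper finds the exact number for a linear panel with individual effects. Errors are i.i.d. over time, from unit-specific distributions that may depend on the slopes and regressors. With any number of bounded, continuously distributed regressors, the model with at most $P$ groups is identified if and only if $2P\le T!$. The boundary is the same when one group contains almost all units and all error densities are uniformly close to a common density. With one fixed regressor taking $T$ distinct values, two compactly supported slope distributions can generate the same data if and only if their first $T!-1$ moments agree. In that setting, with slopes in $[-1,1]$, an otherwise unrestricted minority of share $m_0\le1/3$ leaves a worst-case ambiguity of order $m_0/T!$ in the dominant-group slope. If the errors are only stationary, the boundary for groups falls to $2P\le T$.

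## 1 Introduction

Pooled panel estimates can mislead when a few units have different slopes. Raiola and Salish (2025; hereafter RS) determine when standard homogeneity tests detect such units, and show that undetected groups can invalidate pooled inference on the dominant-group slope. Their errors are i.i.d. over time, with a distribution that may change from unit to unit. They treat short panels and growing numbers of groups as separate extensions. Combining the two raises a question that precedes any power calculation: how many slope groups can $T$ periods distinguish?

The difficulty is that a short panel reveals neither a unit's group nor its error distribution. Differences in slopes might therefore be offset by differences in the shape of the errors. One might expect each further period to identify about one more moment of the slope distribution, so that the number of distinguishable groups grows linearly in $T$.

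We show that it grows factorially. With individual effects and bounded continuous regressors, the model with at most $P$ groups is identified exactly when
$$2P\le T!.$$
Three periods identify three groups, four identify twelve, and five identify sixty. The number of regressors plays no role and may exceed $T$. For one regressor with distinct values, we also describe what the data always determine about a bounded slope distribution: its first $T!-1$ moments, and nothing more. This gives, within a factor of two, the worst-case ambiguity in the dominant-group slope.

The literature on latent groups obtains consistent classification as $T\to\infty$; see Bonhomme and Manresa (2015), Su, Shi and Phillips (2016), and Lu and Su (2017). For fixed $T$, Chamberlain (1992) and Graham and Powell (2012) identify average coefficients. Arellano and Bonhomme (2012) recover the coefficient distribution when errors are independent of the coefficients given the regressors. Botosaru and Powell (2026a,b) study coefficient distributions and moments in short panels, the latter with fewer periods than coefficients. Here the entire error distribution may depend on the slope.

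Our results also relate to nonparametric mixtures. Three independent measurements identify finitely many components under linear independence conditions (Allman, Matias and Rhodes, 2009). Without such conditions, $P$ components require $2P-1$ i.i.d. measurements (Rabani, Schulman and Swamy, 2014; Vandermeulen and Scott, 2019). These results do not apply to our model, in which a single slope group can contain infinitely many error distributions.

The sufficiency argument builds on two known ideas. Lei and Bickel (2021) use rearranged weight vectors to build exact tests under exchangeable errors. In a cross section with a random intercept and slope, an exogenous regressor with $k+1$ values identifies the moments of order $k$ (Hermann and Holzmann, 2023, Proposition 2), and that many values are needed (Botosaru and Powell, 2026b). We observe that rearranging weights creates such a regressor, with $T!$ values, inside each unit.

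The converse takes more work, because the whole joint distribution of the outcomes must be matched using conditionally i.i.d. errors. A finite exchangeable vector is in general only a *signed* mixture of i.i.d. vectors (Kerns and Székely, 2006; Janson, Konstantopoulos and Yuan, 2016). Our main tool is a single multiplier that turns every small symmetric analytic perturbation of the constant one into the characteristic function of a proper mixture.

Section 2 sets out the model, and Section 3 introduces the statistics behind the results. Section 4 derives the boundary and its consequences. Section 5 concludes. The appendix contains the proofs.

## 2 Preliminaries

Let $T\ge2$ be fixed and let units be drawn independently from a common population, with
$$y_i=x_i\beta_i+u_i,\qquad u_{it}=\alpha_i+\epsilon_{it},\qquad i=1,\dots,N.\tag{1}$$
Here $y_i\in\mathbb R^T$, $x_i$ is $T\times K$, and $\alpha_i$ is an individual effect. We often omit the index $i$, and write $\mathrm i=\sqrt{-1}$.

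**Assumption 1 (Errors).** There is a random distribution $F_i$ on $\mathbb R$ such that, given $(x_i,\beta_i,F_i)$, the variables $u_{i1},\dots,u_{iT}$ are i.i.d. with distribution $F_i$.

**Assumption 2 (Regressors).** (a) $x_i$ has a Lebesgue density on $\mathbb R^{T\times K}$. (b) $x_i$ is bounded.

The individual effect is absorbed in the location of $F_i$. Assumption 1 requires no moments and leaves the joint distribution of $(x_i,\beta_i,F_i)$ unrestricted. We call this joint distribution a *structure*. Two structures are *equivalent* if they give the same distribution of $(x_i,y_i)$. A structure has $P$ groups if $\beta_i$ takes $P$ values. A class of structures is *identified* if equivalent members always have the same distribution of $\beta_i$ given $x_i$.

Failures of identification will not depend on heavy tails or strong heteroskedasticity. Fix any $\eta\in(0,1)$ and any integer $r\ge6$. We say that two structures have *regular errors* if there is one density $f_0$, with finite $r$-th moment, such that in both structures every $F_i$ has a density $f_i$ with
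$$(1-\eta)f_0\le f_i\le(1+\eta)f_0.\tag{2}$$
Take $\alpha_i$ to be the mean of $F_i$. Given $F_i$, the $\epsilon_{it}$ then have mean zero, variances bounded above and away from zero, and bounded sixth moments. These are the error conditions in Assumption 1 of RS.

## 3 Rearrangement Statistics

Let $K=1$ and let $x\in\mathbb R^T$ be nonrandom. Denote its distinct rearrangements by $v_1=x,v_2,\dots,v_n$, where $n=n(x)$. Thus $n=T!$ when the entries of $x$ are distinct, and $n=\binom{T}{T_1}$ for a binary regressor with $T_1$ ones.

Choose $a\in\mathbb R^T$ so that the numbers $\ell_j=a'v_j$ are distinct. This excludes only finitely many hyperplanes, as in the classical construction of a Galois resolvent. Let $a_j$ be a rearrangement of $a$ with $a_j'x=\ell_j$. Then
$$a_j'y=\ell_j\beta+a_j'u,\qquad j=1,\dots,n.\tag{3}$$
Under Assumption 1, the distribution of $(\beta,a_j'u)$ does not depend on $j$. Hence (3) acts as a random coefficient regression on an exogenous regressor with $n$ values. For example, $x=(-1,0,1)'$ and $a=(0,1,3)'$ give the six values $\pm1,\pm2,\pm3$.

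For $k<n$ and $j\le k+1$, define the divided-difference weights $d_{jk}=\prod_{l\le k+1,\,l\ne j}(\ell_j-\ell_l)^{-1}$. They satisfy
$$\sum_{j=1}^{k+1}d_{jk}\ell_j^{\,h}=\mathbb I\{h=k\},\qquad h=0,\dots,k.\tag{4}$$
When $k$-th moments exist, $\mathbb E(a_j'y)^k$ is a polynomial in $\ell_j$ of degree at most $k$, in which the coefficient of $\ell_j^k$ is $\mathbb E\beta^k$. Therefore
$$\hat\theta_k=\frac1N\sum_{i=1}^N\sum_{j=1}^{k+1}d_{jk}(a_j'y_i)^k\tag{5}$$
is unbiased for $\theta_k=\mathbb E\beta^k$.

These statistics use only exchangeability and $n$ linear combinations of the outcomes. The next section shows that conditional independence and the full distribution of $y$ identify no further feature of the slope distribution throughout the model.

## 4 Identification Analysis

We begin with finitely many groups and any number of regressors.

**Theorem 1.** *Consider model (1) under Assumption 1, with $K\ge1$.*

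*(a) Under Assumption 2(a), two equivalent structures with $P$ and $P'$ groups, where $P+P'\le T!$, have the same distribution of $\beta_i$ given $x_i$.*

*(b) For any bounded distribution of $x_i$ and any $m_0\in(0,1/2)$, there are two equivalent structures with regular errors that have $T!/2$ and $T!/2+1$ groups and no slope in common. In each, $\beta_i$ is independent of $x_i$ and one group has share at least $1-m_0$.*

*Under Assumption 2, the model with at most $P$ groups is therefore identified if and only if $2P\le T!$.*

Part (a) identifies the group slopes, their number, and the dependence of group shares on the regressors. Part (b) shows that confining heterogeneity to small groups does not move the boundary. Just beyond it, even the dominant-group slope can fail to be identified.

The second theorem drops the restriction to finitely many groups.

**Theorem 2.** *Let $K=1$, let $x$ be nonrandom, and let $\mu,\nu$ be compactly supported distributions on $\mathbb R$. The following are equivalent.*

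*(i) There are equivalent structures satisfying Assumption 1 with slope distributions $\mu$ and $\nu$.*

*(ii) There are such structures with regular errors.*

*(iii) The moments of $\mu$ and $\nu$ agree up to order $n(x)-1$.*

An example explains why $n(x)$ is the limit. Let $A$ be a random subset of $\{1,\dots,n\}$, and put $\beta=-\#A$ and $u=\sum_{j\in A}v_j$. Then $y=\sum_{j\in A}(v_j-x)$ does not depend on whether $1\in A$. Drawing $A$ uniformly among subsets of even size, or among those of odd size, gives the same distribution of $y$ with disjoint sets of slopes. Given $\beta$, these errors are exchangeable, but in general they are not conditionally i.i.d. The construction in the appendix removes this defect and applies to every pair $\mu,\nu$ satisfying (iii).

Two qualifications are in order. The negative statements assert that confounding error distributions exist, so particular structures with more groups may still be identified. Also, the scale of $f_0$ is chosen large relative to the slope differences. After rescaling, the examples describe groups that are close together relative to the noise, although their distance does not shrink with $N$.

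### 4.1 On the dominant-group slope

Suppose that slopes lie in $[-1,1]$ and that one value has share at least $1-m_0$. The remaining slopes are unrestricted. Let $D(m_0)$ be the supremum of the distance between the dominant slopes of two equivalent structures of this kind. No bound is placed on the error scale.

**Corollary 1.** *In the setting of Theorem 2, let $n(x)\ge2$ and $0<m_0\le1/3$. Let $k$ be the largest odd integer smaller than $n(x)$, and put $\vartheta=k^{-1}\arcsin\{m_0/(1-m_0)\}$. Then*
$$2\sin\vartheta\le D(m_0)\le4\sin\vartheta.$$
*In particular, $D(m_0)\asymp m_0/T!$, with absolute constants, when the entries of $x$ are distinct.*

With a common design and integrable errors, the pooled within estimator converges to the average slope. Its bias for the dominant slope can reach $2m_0$ at every $T$. For $m_0=0.1$ this is $0.2$, whereas with distinct regressor values $D(m_0)$ is below $0.09$, $0.02$ and $0.004$ for $T=3,4,5$. At the population level, nearly all of the worst-case pooling bias can thus be removed in a short panel, without limiting the number of minority groups.

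### 4.2 Estimating and counting the groups

The statistics (5) can be used in the moment method for mixtures (Lindsay, 1989).

**Corollary 2.** *Let $K=1$, let $x$ be nonrandom, and suppose that Assumption 1 holds, $\beta_i$ is bounded, and $\mathbb E|u_{it}|^{4P}<\infty$. Let $N\to\infty$ with the structure fixed.*

*(a) If there are exactly $P$ groups and $2P\le n(x)$, the slopes and shares have $\sqrt N$-consistent, asymptotically normal estimators.*

*(b) If $2P<n(x)$, consider the test that rejects "at most $P$ groups" when $\det(\hat\theta_{j+l})_{j,l=0}^P>N^{-1/4}$. Its rejection probability tends to zero under this hypothesis and to one otherwise.*

*(c) If $2P\ge n(x)$, there is an alternative against which no test of this hypothesis has power above its size, for any $N$.*

For example, four distinct regressor values permit a consistent test of "at most $P$ groups" for $P\le11$, but not for $P=12$.

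### 4.3 Panels with other error structures

The number $T!$ counts symmetries of the error distribution, and other symmetries give other boundaries.

**Corollary 3.** *Under Assumption 2, the model with at most $P$ groups is identified if and only if $2P\le n$, where:*

*(a) $n=T$ if, given $(x_i,\beta_i)$, $u_i$ is only required to be a stretch of a strictly stationary sequence;*

*(b) $n=T!$ if, given $(x_i,\beta_i)$, $u_i$ is only required to be exchangeable;*

*(c) $n=2^T\,T!$ if Assumption 1 holds and every $F_i$ is symmetric about zero.*

RS conjecture that their detection boundary remains informative under serial correlation. Part (a) shows that the identification boundary is sensitive to it: five periods identify sixty groups under Assumption 1, but only two under stationarity.

The simulations in RS include individual effects, while their theory omits them. Omitting them means that each $F_i$ has mean zero. That model is identified when $2P\le T!$, by Theorem 1. It is not identified when $2P>2^T\,T!$, because the examples proving part (c) have mean-zero errors. We do not determine its exact boundary.

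## 5 Conclusions

With individual effects, bounded continuous regressors, and i.i.d. errors from unrestricted unit-specific distributions, $T$ periods identify exactly $T!/2$ slope groups. For one regressor with distinct values, they identify exactly $T!-1$ moments of a bounded slope. The identifying power comes from exchangeability over time, and conditional independence does not raise either boundary. These results concern identification and pointwise asymptotics. We make no claim that high-order moments can be estimated precisely at usual sample sizes.

## Appendix A. Proofs

Lemmas 1 and 2 supply a large family of admissible error distributions. Lemma 3 selects members of that family which offset a change in the slope distribution. We write $\hat f(s)=\int e^{\mathrm isv}f(v)\,dv$.

**Lemma 1.** *There is a smooth even density $\phi$ with finite $r$-th moment such that $\hat\phi$ vanishes outside $[-1,1]$ and $|\phi^{(k)}|\le(\eta/T)\phi$ for every $k\ge1$.*

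**Proof.** Take a nonzero smooth real even function supported in $[-1/2,1/2]$, and let $\psi$ be the normalized square of its Fourier transform. Then $\psi$ is an even density, and $\hat\psi$ is smooth and supported in $[-1,1]$. Put $d=r+2$. Integrating by parts $d+2$ times in the inversion formula gives
$$|\psi^{(k)}(v)|\le C(1+k)^{d+2}(1+|v|)^{-d-2},\qquad k\ge0.$$
Let $\omega$ be the density proportional to $(1+|v|)^{-d}$, and let $\phi_0=\psi*\omega$. Since
$$(1+|v|)^{-d}\le\frac{\omega(e-v)}{\omega(e)}\le(1+|v|)^d,$$
we have $\phi_0\ge c\,\omega$ and $|\phi_0^{(k)}|\le C(1+k)^{d+2}\omega$ for all $k\ge0$. Thus $\phi_0$ has a finite $r$-th moment, and there is $A\ge1$ with $|\phi_0^{(k)}|\le A^k\phi_0$ for all $k\ge1$. Take $\phi(v)=h\phi_0(hv)$ with $h=\eta/(AT)$. $\square$

For a power series $G(z)=\sum_{\kappa\in\mathbb N_0^T}G_\kappa z^\kappa$, write $|\kappa|=\sum_t\kappa_t$ and
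$$\|G\|=\sum_\kappa(1+|\kappa|)^{2T}|G_\kappa|.$$

**Lemma 2.** *There are $c_T>0$ and a function $\Psi$ on $\mathbb R^T$, vanishing outside $[-1,1]^T$, with the following property. Let $G$ be a symmetric power series with real coefficients, $G(0)=1$ and $\|G-1\|\le c_T$. Then $G(\mathrm is)\Psi(s)$, taken to be zero outside $[-1,1]^T$, is the characteristic function of $T$ conditionally i.i.d. draws from a random density $f$ with $|f-\phi|\le\eta\phi$. The law of $f$ depends measurably on the coefficients of $G$.*

**Proof.** *Step 1: weights.* Let $0=S_0\le S_1\le\dots\le S_T$ be a random walk whose i.i.d. steps equal $g\in\mathbb N_0$ with probability $c_0(1+g)^{-2}$, where $c_0=6/\pi^2$. Write $S=(S_1,\dots,S_T)$ and $\mathcal S=\{S_0,\dots,S_T\}$. For $\kappa\in\mathbb N_0^T$, let $\kappa_{(1)}\le\dots\le\kappa_{(T)}$ be its ordered entries, put $\kappa_{(0)}=0$, and define
$$w_\kappa=c_0^T\prod_{t=1}^T(1+\kappa_{(t)}-\kappa_{(t-1)})^{-2}=\Pr\{S=(\kappa_{(1)},\dots,\kappa_{(T)})\}.$$
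We claim that, for a constant $C_T$,
$$w_{\kappa-\lambda}\le(1+|\lambda|)^{2T}w_\kappa\qquad(0\le\lambda\le\kappa),\tag{A1}$$
$$\Pr\{\kappa_1,\dots,\kappa_T\in\mathcal S\}\le C_Tw_\kappa.\tag{A2}$$

Adding $\lambda$ raises each ordered entry by an amount in $[0,|\lambda|]$. Each gap therefore changes by at most $|\lambda|$, which gives (A1).

On the event in (A2), there are indices $0\le j_1\le\dots\le j_T\le T$ with $S_{j_t}=\kappa_{(t)}$. There are at most $(T+1)^T$ such choices, and for each choice the successive increments are independent. A sum of $j\le T$ steps equals $g$ with probability at most $T^3(1+g)^{-2}$. This is clear for $j=0$. For $j\ge1$, some step must be at least $g/j$. Given the other steps, a specified step takes the required value and is at least $g/j$ with probability at most $(1+g/j)^{-2}\le j^2(1+g)^{-2}$. Summing over the $j$ steps and multiplying over the increments proves (A2).

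*Step 2: a reference mixture.* Let $\xi_0=1$, and let $\xi_1,\xi_2,\dots$ be i.i.d. uniform on $[-1,1]$ and independent of $S$. Define
$$\zeta_k=\xi_k\mathbb I\{k\in\mathcal S\},\qquad f=\sum_{k\ge0}\zeta_k(-1)^k\phi^{(k)},\qquad Z_\kappa=\prod_{t=1}^T\zeta_{\kappa_t}.$$
We have $\zeta_0=1$, and at most $T$ other $\zeta_k$ are nonzero. By Lemma 1, $f$ is a density with $|f-\phi|\le\eta\phi$, and $\hat f(s)=\hat\phi(s)\sum_k\zeta_k(\mathrm is)^k$. Hence $T$ conditionally i.i.d. draws from $f$ have characteristic function
$$\prod_{t=1}^T\hat\phi(s_t)\sum_\kappa\mathbb E[Z_\kappa](\mathrm is)^\kappa\tag{A3}$$
on $[-1,1]^T$, and zero elsewhere. The interchange of sum and expectation is valid because $\sum_\kappa|Z_\kappa|\le(T+1)^T$. Formula (A3) also holds after any reweighting of the law of $(S,\xi)$.

Under the reference law, put $H_\kappa=\mathbb EZ_\kappa$ and $\Psi(s)=H(\mathrm is)\prod_t\hat\phi(s_t)$. The series $H$ is symmetric, and $|H_\kappa|\le C_Tw_\kappa$ by (A2).

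*Step 3: reweighting.* For each nondecreasing $\kappa\ne0$, consider the variables $\xi_k$ indexed by the distinct nonzero entries of $\kappa$. Their monomials of degree at most $T$ have a nonsingular Gram matrix. So there is a polynomial $q_\kappa$ of degree at most $T$ in these variables with $\mathbb E[q_\kappa\prod_t\xi_{\kappa_t}]=1$ that is orthogonal to all the other monomials, including the constant. Up to renaming variables there are finitely many cases, so $|q_\kappa|\le C_T'$. Put $q_0=0$.

On $\{S=\kappa\}$, the variable $Z_\lambda$ is either zero or one of these monomials. It is the monomial $\prod_t\xi_{\kappa_t}$ exactly when $\lambda$ is a rearrangement of $\kappa$. Thus, for nondecreasing $\kappa\ne0$ and every $\lambda$,
$$\mathbb E[\mathbb I\{S=\kappa\}q_\kappa Z_\lambda]=w_\kappa\,\mathbb I\{\lambda\text{ is a rearrangement of }\kappa\}.\tag{A4}$$

Let $U=(G-1)H$. This series is real and symmetric, and $U_0=0$. By (A1),
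$$|U_\kappa|\le C_T\sum_{0\ne\lambda\le\kappa}|G_\lambda|w_{\kappa-\lambda}\le C_T\|G-1\|w_\kappa.$$
Set $c_T=1/(C_TC_T')$. Then $1+q_SU_S/w_S$ is nonnegative and has mean one. Use it as a density with respect to the reference law. By (A4), the new expectation of $Z_\lambda$ is $H_\lambda+U_\lambda=(GH)_\lambda$, so (A3) becomes $G(\mathrm is)\Psi(s)$. Each $U_\kappa$ is linear in finitely many coefficients of $G$, which gives measurability. $\square$

The next lemma is a form of Weierstrass division.

**Lemma 3.** *Let $\mu\ne\nu$ be compactly supported distributions whose moments agree up to order $n-1$. There are $\rho>0$ and bounded holomorphic functions $c_0,\dots,c_{n-1}$ on $\{w\in\mathbb C^n:\max_j|w_j|<\rho\}$ that are symmetric, have real Taylor coefficients, vanish at $0$, and satisfy*
$$\int e^{bw_j}\{1-c(b,w)\}\,d\mu(b)=\int e^{bw_j}\{1+c(b,w)\}\,d\nu(b),\qquad j=1,\dots,n,\tag{A5}$$
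*where $c(b,w)=\sum_{k<n}c_k(w)b^k$.*

**Proof.** Let $\max_j|w_j|<1$ and $W(v)=\prod_j(v-w_j)$. The Hermite interpolant of $v\mapsto e^{bv}$ at $w_1,\dots,w_n$ is
$$\sum_{l<n}R_l(b,w)v^l=\frac1{2\pi\mathrm i}\oint_{|\tau|=1}e^{b\tau}\frac{W(\tau)-W(v)}{W(\tau)(\tau-v)}\,d\tau.$$
Each $R_l$ is jointly continuous, holomorphic and symmetric in $w$, and real for real $w$. Also $R_l(b,0)=b^l/l!$. Since $e^{bw_j}=\sum_lR_l(b,w)w_j^l$, it suffices to solve
$$\sum_{k<n}c_k(w)\int b^kR_l(b,w)\,d(\mu+\nu)=\int R_l(b,w)\,d(\mu-\nu),\qquad l=0,\dots,n-1.$$

At $w=0$ the right side vanishes, and the matrix on the left is the moment matrix of $\mu+\nu$ with rescaled rows. The support of $\mu+\nu$ has more than $n$ points, since otherwise the matching moments would force $\mu=\nu$. The matrix is therefore nonsingular at $0$. Cramer's rule gives a solution with all the stated properties on a small polydisc. $\square$

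**Proof of Theorem 2.** Clearly (ii) implies (i).

Suppose (i) holds, and let $k<n$. By (3), (4), boundedness of $\beta$ and dominated convergence, as $\tau\to0$,
$$\sum_{j=1}^{k+1}d_{jk}\mathbb Ee^{\mathrm i\tau a_j'y}=\mathbb E\Big[e^{\mathrm i\tau a_1'u}\sum_{j=1}^{k+1}d_{jk}e^{\mathrm i\tau\ell_j\beta}\Big]=\frac{(\mathrm i\tau)^k}{k!}\{\mathbb E\beta^k+o(1)\}.$$
The distribution of $y$ thus determines $\mathbb E\beta^k$, which gives (iii).

Suppose (iii) holds. The case $\mu=\nu$ is trivial, so let $\mu\ne\nu$ and take $c$ and $\rho$ from Lemma 3. Choose $B>0$ with $\|x\|_1\le B$. For $L>0$ and $b$ in the support of $\mu+\nu$, define
$$G_b^\pm(z)=1\pm c\big(b,(v_1'z,\dots,v_n'z)/L\big).\tag{A6}$$
Permuting the coordinates of $z$ permutes the numbers $v_j'z$, so $G_b^\pm$ is symmetric. It has real coefficients and equals one at the origin. It is holomorphic on $\max_t|z_t|<\rho L/B$, with a bound independent of $b$ and $L$. By Cauchy's inequalities, its coefficient at $\kappa$ is at most $C\{B/(\rho L)\}^{|\kappa|}$ in absolute value. We may therefore fix $L>B/\rho$ such that $\|G_b^\pm-1\|\le c_T$ for all such $b$.

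In the first structure, draw $\beta$ from $\mu$. Given $\beta=b$, let $u$ be $L$ times the vector that Lemma 2 associates with $G_b^-$. In the second structure, use $\nu$ and $G_b^+$. Both satisfy Assumption 1 and (2), with $f_0(v)=L^{-1}\phi(v/L)$.

The two characteristic functions of $y$ vanish unless $\max_t|s_t|\le1/L$. For such $s$, put $w=(\mathrm iv_1's,\dots,\mathrm iv_n's)$, so that $\max_j|w_j|<\rho$. Since $v_1=x$, the two characteristic functions are
$$\Psi(Ls)\int e^{bw_1}\{1-c(b,w)\}\,d\mu(b)\quad\text{and}\quad\Psi(Ls)\int e^{bw_1}\{1+c(b,w)\}\,d\nu(b).$$
They are equal by (A5), which proves (ii). $\square$

**Proof of Theorem 1(a).** Let $b_1,\dots,b_J\in\mathbb R^K$ be the distinct slopes occurring in either structure, so $J\le T!$. Let $a_1,\dots,a_J$ be distinct rearrangements of $(1,\dots,T)'$. Let $g_p(x,\tau)$ be the difference, between the two structures, of
$$\mathbb E\big[\mathbb I\{\beta=b_p\}e^{\mathrm i\tau a_1'u}\mid x\big],$$
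computed from regular conditional distributions. It is continuous in $\tau$. Given $x$, the law of $(\beta,a_j'u)$ does not depend on $j$. Equivalence therefore implies, for almost every $x$ and all real $\tau$,
$$\sum_{p=1}^Je^{\mathrm i\tau a_j'xb_p}g_p(x,\tau)=0,\qquad j=1,\dots,J.\tag{A7}$$

Consider the entire function $\mathcal D(x)=\det(e^{a_j'xb_p})_{j,p}$. Choose $v\in\mathbb R^T$ with the $a_j'v$ distinct, and $h\in\mathbb R^K$ with the $h'b_p$ distinct. By Rolle's theorem, a nontrivial real combination of $J$ distinct real exponentials has at most $J-1$ real zeros. Hence $\mathcal D(vh')\ne0$. By analyticity, $\mathcal D(x)\ne0$ for Lebesgue-almost every real $x$, and so almost surely under Assumption 2(a).

For such $x$, the entire function $\tau\mapsto\mathcal D(\mathrm i\tau x)$ is nonzero at $\tau=-\mathrm i$, so its zeros are isolated. By (A7), $g_p(x,\tau)=0$ on a dense set of real $\tau$. Continuity gives $g_p(x,0)=0$, which says that $\Pr(\beta=b_p\mid x)$ is the same in both structures. $\square$

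**Proof of Theorem 1(b).** Put $n=T!$. For $h\in(0,1)$, let $b_0=0$, $b_1=h$, and $b_j=j$ for $2\le j\le n$. The weights $d_j=\prod_{l\ne j}(b_j-b_l)^{-1}$ alternate in sign and annihilate polynomials of degree below $n$.

Let $\mu$ and $\nu$ be the normalized positive and negative parts of $\sum_jd_j\delta_{b_j}$. They have disjoint supports of sizes $n/2+1$ and $n/2$, and their moments agree up to order $n-1$. As $h\to0$, $|d_0|$ and $|d_1|$ diverge while the other weights stay bounded. For small $h$, each distribution therefore has an atom of mass at least $1-m_0$.

Let $\beta=(b,0,\dots,0)'$, where $b$ is drawn from $\mu$ or $\nu$ independently of $x$. Given $x$, apply the construction (A6), with $v_1,\dots,v_n$ now listing all $T!$ permutations of the first column of $x$, starting with that column. Repetitions in the list do not affect the argument. Since $x$ is bounded, the same $B$, $L$ and $f_0$ work for every $x$. The coefficients of $G_b^\pm$ are polynomials in $(b,x)$, so the construction is measurable. The two structures give the same law of $y$ given $x$. $\square$

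**Proof of Corollary 1.** Let $\mathcal T_j$ be the Chebyshev polynomial of degree $j$. For odd $j$ it is odd, and $|\mathcal T_j(\sin t)|=|\sin jt|$.

For the upper bound, let $b,b'$ be the dominant slopes of two equivalent structures. Define $t\in[0,\pi/6]$ by $\sin t=|b-b'|/4$. For odd $j\le k$, the polynomial $\mathcal T_j\big(z/2-(b+b')/4\big)$ is bounded by one on $[-1,1]$. By Theorem 2, it has the same expectation under both slope distributions. Hence
$$|\sin jt|\le\frac{m_0}{1-m_0}\le\frac12.$$
If $jt\le\pi/6$ and $j+2\le k$, then $(j+2)t\le\pi/2$, and the display forces $(j+2)t\le\pi/6$. By induction $kt\le\pi/6$. The display with $j=k$ now gives $t\le\vartheta$.

For the lower bound, let $a=\sin\vartheta$, let $z_j=\cos(j\pi/k)$ for $j=0,\dots,k$, and put $W(z)=\prod_j(z-z_j)$. The polynomial $W$ is even, and $a<\sin(\pi/2k)=\min_j|z_j|$. For every polynomial $p$ of degree at most $k$, Lagrange interpolation gives
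$$p(a)-p(-a)=\sum_je_jp(z_j),\qquad e_j=\frac{2aW(a)}{W'(z_j)(a^2-z_j^2)}.$$
The $e_j$ alternate in sign, and $\mathcal T_k(z_j)=(-1)^j$. Taking $p=1$ and $p=\mathcal T_k$ shows that
$$\sum_je_j^+=\sum_je_j^-=|\mathcal T_k(a)|=\frac{m_0}{1-m_0}.$$
Consequently
$$\mu=(1-m_0)\Big(\delta_a+\sum_je_j^-\delta_{z_j}\Big),\qquad\nu=(1-m_0)\Big(\delta_{-a}+\sum_je_j^+\delta_{z_j}\Big)$$
are distributions on $[-1,1]$ whose moments agree up to order $k$. They are mirror images, because $e_{k-j}=-e_j$, so their even moments also agree. As $k+1\ge n(x)-1$, Theorem 2 gives $D(m_0)\ge2a$. $\square$

**Proof of Corollary 2.** The statistics $\hat\theta_k$ with $k\le\min(2P,n-1)$ are averages of i.i.d. terms with means $\theta_k$ and finite variances. They obey a joint central limit theorem.

For (a), the slopes are the roots of the monic polynomial $p$ of degree $P$ determined by $\mathbb E[\beta^jp(\beta)]=0$ for $j<P$. These equations involve only $\theta_0,\dots,\theta_{2P-1}$ and have a nonsingular matrix. The roots are real and simple, and the shares solve a nonsingular Vandermonde system. The ordered slopes and their shares are thus smooth functions of the moments near the true values, and the delta method applies.

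For (b), $\det(\theta_{j+l})_{j,l=0}^P$ is zero if $\beta$ takes at most $P$ values and is positive otherwise. Its estimation error is $O_p(N^{-1/2})$.

For (c), let $\nu$ be uniform on $P+1$ points and let $\mu$ be its $P$-point Gaussian quadrature rule. Then $\mu$ is a distribution that matches the moments of $\nu$ up to order $2P-1\ge n-1$. Apply Theorem 2 with $r\ge\max(6,4P)$. $\square$

**Proof of Corollary 3.** The proof of Theorem 1(a) needs only $n$ distinct vectors $a_j$ for which the law of $(\beta,a_j'u)$ given $x$ is free of $j$. Use the coordinate vectors in case (a), the rearrangements of $(1,\dots,T)'$ in case (b), and its signed rearrangements in case (c). This proves identification when $2P\le n$.

For the converse, case (b) follows from Theorem 1(b). In the other cases, construct $\mu,\nu$ from $n+1$ nodes as in that proof. Each has at most $\lceil(n+1)/2\rceil$ atoms, which is at most $P$ when $2P>n$. Only the construction of the errors changes.

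In case (a), let the $v_j$ in (A6) be the $T$ cyclic shifts of the first column of $x$. Then $G=G_b^\pm$ is invariant under cyclic shifts. Take $L$ so large that $\|G-1\|\le1$. By Lemma 1,
$$\sum_\kappa G_\kappa\prod_{t=1}^T(-1)^{\kappa_t}\phi^{(\kappa_t)}(u_t)$$
is a density with characteristic function $G(\mathrm is)\prod_t\hat\phi(s_t)$. It is cyclically invariant, so the periodic extension of a vector with this density is strictly stationary. Use this vector in place of the one from Lemma 2.

In case (c), let the $v_j$ be all signed permutations of that column. Then $G(z)=\tilde G(z_1^2,\dots,z_T^2)$, where $\tilde G$ is symmetric and $\|\tilde G-1\|\le\|G-1\|$. Apply the reweighting in Lemma 2 to $\tilde G$, and replace $f$ by the even density $\sum_k\zeta_k\phi^{(2k)}$. The resulting characteristic function is
$$G(\mathrm is)\,H(-s_1^2,\dots,-s_T^2)\prod_t\hat\phi(s_t).$$

In both cases the factor multiplying $G(\mathrm is)$ does not depend on $G$ and vanishes outside $[-1,1]^T$. Equivalence follows from (A5) as before. $\square$
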